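# An Unimprovable Local Condition on Spherical Priors in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a $p$-variate normal mean, $p\ge3$, with identity covariance matrix under quadratic loss. For spherically symmetric priors, we give an explicit second-order differential inequality on the prior density which makes the generalized Bayes estimator minimax. It covers all spherical superharmonic priors and Kubokawa's monotone class, admits proper priors for $p\ge5$, and has a form that needs no derivatives. The inequality cannot be relaxed: a weaker pointwise second-order condition that admits any additional prior also admits a prior whose estimator is not minimax. A second, nonlocal criterion contains Kubokawa's decomposition theorem and removes its smoothness assumptions. We also determine which priors satisfying the local condition give admissible estimators.

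*Key words and phrases:* Admissibility, generalized Bayes estimator, minimaxity, spherically symmetric prior, Stein problem, Strawderman prior, superharmonic function, variation diminishing.

## 1 Introduction

After Stein (1956) showed that the usual estimator of a normal mean is inadmissible in three or more dimensions, it became natural to ask which priors produce minimax Bayes estimators. Strawderman (1971) found the first proper examples. Stein (1981) proved that a superharmonic prior suffices, and more generally that it suffices for the square root of the marginal density to be superharmonic.

The latter property is hard to read off from the prior. It has been verified mainly for scale mixtures of normals, by Faith (1978), Fourdrinier, Strawderman and Wells (1998), Maruyama (1998) and Maruyama and Matsuda (2024), among others. Bhagwat, Strawderman and George (2026) treat such mixtures with several centers. For general spherical priors, Fourdrinier, Strawderman and Wells (2025) start from a suitable marginal and recover the prior, when one exists, by inverting an integral transform. The work closest to ours is Kubokawa (2006), whose conditions bear directly on a general spherical prior.

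Let $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and put $\nu=(p-2)/2$ and $\lambda=\|\theta\|^2$. The risk is $R(\theta,\hat\theta)=E\|\hat\theta-\theta\|^2$, and $\hat\theta$ is minimax exactly when $R(\theta,\hat\theta)\le p$ for all $\theta$. Unless stated otherwise, a *prior* is a positive continuous function $h$ on $(0,\infty)$ with $\int_0^\infty\lambda^\nu h(\lambda)e^{-\varepsilon\lambda}d\lambda<\infty$ for all $\varepsilon>0$. The generalized Bayes estimator against $h(\|\theta\|^2)d\theta$ is denoted by $\hat\theta_h$. When the derivatives exist, write
$$
c_h(\lambda)=-\frac{\lambda h'(\lambda)}{h(\lambda)},\qquad k_h(\lambda)=\frac{(p-\lambda)h'(\lambda)+2\lambda h''(\lambda)}{h(\lambda)}.
$$

Theorem 3.1 of Kubokawa (2006) expresses Stein's condition on the marginal through integrals of $h$ and its derivatives. His Theorem 3.2 turns it into a condition on $h$ itself. Suppose that $h$ is nonincreasing, three times differentiable and satisfies certain boundary conditions, and that $k_h=k_1+k_2$ with $k_1$ nondecreasing and bounded above by $k_0$. Then $\hat\theta_h$ is minimax if
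$$
k_0+2\sup_\lambda\frac{(k_2h)'}{h'}-\inf_\lambda k_2\le p-2. \tag{1.1}
$$

We look for a condition on $h$ that cannot be weakened. The obvious candidate is superharmonicity of $\sqrt{h(\|\theta\|^2)}$, for which the functions $(A+B\lambda^{-\nu})^2$ are cases of equality. This candidate is not sufficient (Example 4.1). It is repaired by expanding the square and replacing $\lambda^{-2\nu}$ with
$$
U(\lambda)=\frac1{\Gamma(2\nu)}\int_0^\infty e^{-\lambda t}t^{2\nu-1}(1+2t)^{-\nu}dt, \tag{1.2}
$$
the prior of Strawderman's type with tail $\lambda^{-2\nu}$. This gives the *reference priors*
$$
g_\sigma(\lambda)=(1-\sigma)^2+2\sigma(1-\sigma)\lambda^{-\nu}+\sigma^2U(\lambda),\qquad 0\le\sigma\le1. \tag{1.3}
$$
Call a function unimodal if all its upper level sets are intervals. Our condition is the following.

**(L)** $h$ is nonincreasing, $h/U$ is nondecreasing, and $h/g_\sigma$ is unimodal for every $0<\sigma<1$.

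Section 2 shows that for twice differentiable $h$, condition (L) is the pointwise requirement
$$
0\le c_h\le c_U,\qquad ph'+2\lambda h''\le F(\lambda,c_h)\,h, \tag{1.4}
$$
where $F\ge0$ is given explicitly by (2.8) and (2.9). Stein's superharmonic condition has $0$ in place of $F$.

Section 3 proves that (L) implies minimaxity, also for every known variance smaller than one. It shows that (L) contains Stein's condition for spherical priors and the case $k_2=0$ of (1.1). It also gives an elementary test that reaches priors for which no decomposition satisfies (1.1).

Section 4 proves optimality in terms of the exact risk. A continuously differentiable prior satisfies (L) if and only if every piece of it, continued by tangent reference priors, gives a minimax estimator. Hence (1.4) is the weakest sufficient pointwise second-order condition among those that admit the reference priors.

We do not claim that (L) is necessary for the minimaxity of an individual estimator, nor that it contains the nonlocal condition (1.1). The latter is extended in Section 5, by a criterion that requires neither derivatives nor a decomposition. Section 6 treats admissibility under (L).

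## 2 Reference priors and the index of a prior

We first collect some facts on marginal densities. Throughout, $C$ and $C'$ denote positive constants that may change from line to line. For $w=\|x\|^2$ and $Z\sim\mathcal N_p(0,I_p)$, put
$$
Tf(w)=Ef(\|x+Z\|^2)=e^{-w/2}\int_0^\infty f(\lambda)K(w\lambda)\,d\rho(\lambda), \tag{2.1}
$$
where $d\rho(\lambda)=2^{-p/2}\lambda^\nu e^{-\lambda/2}d\lambda$ and
$$
K(z)=\sum_{j\ge0}\frac{z^j}{4^jj!\,\Gamma(p/2+j)}=(2/\sqrt z)^\nu I_\nu(\sqrt z).
$$
The series and the product formula for Bessel functions (Watson (1944)) give
$$
zK''+\frac p2K'=\frac14K,\qquad \varphi(z):=\frac{zK'(z)}{K(z)}=\sum_{n\ge1}\frac z{z+j_{\nu,n}^2}, \tag{2.2}
$$
where $j_{\nu,n}$ are the positive zeros of $J_\nu$. Thus $\varphi$ is strictly increasing and concave. As $z\to\infty$, we have $\varphi(z)=\sqrt z\,I_{\nu+1}(\sqrt z)/\{2I_\nu(\sqrt z)\}\sim\sqrt z/2$, and therefore
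$$
K(az)/K(z)\to\infty\qquad\text{for every }a>1. \tag{2.3}
$$

For a prior $g$ and a function $\zeta$, differentiation of (2.1) yields
$$
w\frac d{dw}\frac{T(\zeta g)}{Tg}=\mathrm{Cov}_w\{\zeta(\lambda),\varphi(w\lambda)\}. \tag{2.4}
$$
The covariance is taken under the probability measure $P_w$ proportional to $g(\lambda)K(w\lambda)d\rho(\lambda)$. If $\zeta$ is nondecreasing and nonconstant, it is positive for $w>0$.

With $m=Th$ and $W=\|X\|^2$, the Bayes estimator is $\hat\theta_h=\{1-\psi_h(W)/W\}X$, where $\psi_h=-2wm'/m$. Stein's (1981) identity gives $R(\theta,\hat\theta_h)=p+E\,Q_h(W)$, where
$$
\frac{m^2}4Q_h=m(pm'+2wm'')-w(m')^2=2G'm-Gm',\qquad G=2\nu m+wm'. \tag{2.5}
$$
The inequality $Q_h\le0$ says that the square root of the marginal is superharmonic. The integrability needed for Stein's identity holds for all our priors. Indeed, Jensen's inequality gives
$$
\exp E\{\|\theta-x\|^2/4\mid x\}\le E\{e^{\|\theta-x\|^2/4}\mid x\}\le Ce^{C\|x\|^2},
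$$
so the posterior second moments grow at most quadratically in $x$.

We turn to the reference priors. Integration by parts in (1.2) gives
$$
V:=-(\lambda U'+\nu U)=\frac\nu{\Gamma(2\nu)}\int_0^\infty e^{-\lambda t}t^{2\nu-1}(1+2t)^{-\nu-1}dt. \tag{2.6}
$$
Hence $0<V<\nu U$ and $V-2V'=\nu U$. Equivalently,
$$
\nu<c_U<2\nu,\qquad pU'+2\lambda U''=(2\nu-c_U)U. \tag{2.7}
$$
Write $c_\sigma$ for $c_{g_\sigma}$. A direct calculation shows that, for $0\le\sigma\le1$,
$$
\frac{\partial c_\sigma}{\partial\sigma}=\frac2{g_\sigma^2}\left\{(1-\sigma)^2\nu\lambda^{-\nu}+\sigma(1-\sigma)c_UU+\sigma^2\lambda^{-\nu}V\right\}>0.
$$
Each $c\in[0,c_U(\lambda)]$ therefore equals $c_\sigma(\lambda)$ for exactly one $\sigma$. Solving a quadratic equation gives
$$
\sigma(\lambda,c)=\frac{c}{c+(\nu-c)\lambda^{-\nu}+\{(\nu-c)^2\lambda^{-2\nu}+c(c_U-c)U\}^{1/2}}. \tag{2.8}
$$
Where $0\le c_h\le c_U$, we call $\tau_h(\lambda)=\sigma(\lambda,c_h(\lambda))$ the *index* of $h$. We also define
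$$
F(\lambda,c)=\frac{pg_\sigma'+2\lambda g_\sigma''}{g_\sigma}=\frac{\sigma^2(2\nu-c_U)U}{g_\sigma},\qquad\text{evaluated at }\sigma=\sigma(\lambda,c). \tag{2.9}
$$

**Proposition 2.1** *Let $h$ be a continuously differentiable prior. Then* (L) *holds if and only if $0\le c_h\le c_U$ and $\tau_h$ is nondecreasing. If $h$ is also twice differentiable outside a finite set, then* (L) *holds if and only if* (1.4) *holds outside that set.*

**Proof.** The first two requirements of (L) say that $0\le c_h\le c_U$. The derivative of $h/g_\sigma$ has the sign of $c_\sigma-c_h$, which is the sign of $\sigma-\tau_h$. Unimodality means that this sign is never negative at one point and positive at a later one. This holds for all $0<\sigma<1$ exactly when $\tau_h$ is nondecreasing.

For the second assertion, note that $(ph'+2\lambda h'')/h=2c_h(c_h-\nu)/\lambda-2c_h'$, and similarly for $g_\sigma$. Differentiating $c_h(\lambda)=c_{\tau_h(\lambda)}(\lambda)$, we get
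$$
\frac{ph'+2\lambda h''}{h}=F(\lambda,c_h)-2\tau_h'\,\frac{\partial c_\sigma}{\partial\sigma}\Big|_{\sigma=\tau_h}. \tag{2.10}
$$
So the second inequality in (1.4) is equivalent to $\tau_h'\ge0$. ■

**Remark 2.1** The condition of Efron and Morris (1976) on an estimator is that $w^\nu\psi/(4\nu-\psi)$ be nondecreasing. This quantity is the ratio $B/A$ of the function $(A+Bw^{-\nu})^2$ tangent to the marginal at $w$. The index is its counterpart for priors. Describing a differential inequality by comparison with a two-parameter family of functions, as (L) does, goes back to Beckenbach (1937).

## 3 A local condition on priors for minimaxity

**Theorem 3.1** *Let $p\ge3$ and let $h$ satisfy* (L)*. Then $Q_h\le0$ and $\hat\theta_h$ is minimax. If $h$ is not constant, $\hat\theta_h$ has smaller risk than $X$ at every $\theta$. The same conclusions hold for the same prior when $X\sim\mathcal N_p(\theta,vI_p)$ with known $v\in(0,1]$.*

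The proof uses two lemmas. The first is a variation diminishing argument in the sense of Karlin (1968) and Brown, Johnstone and MacGibbon (1981). We derive it directly from (2.2).

**Lemma 3.1** *Let $h$ and $g$ be priors such that $h/g$ is unimodal. If $\psi_h(w_0)=\psi_g(w_0)$ at some $w_0>0$, then $Q_h(w_0)\le Q_g(w_0)$.*

**Proof.** Multiply $g$ by a constant so that $Tg(w_0)=Th(w_0)$. Put $f=h-g$ and $D=e^{w/2}Tf$. Then $D(w_0)=D'(w_0)=0$, and by (2.5) it suffices to show that $D''(w_0)\le0$. We may assume $f\not\equiv0$. With $d\omega=K(w_0\lambda)d\rho$, the two equalities read
$$
\int f\,d\omega=\int f(\lambda)\varphi(w_0\lambda)\,d\omega=0. \tag{3.1}
$$
Thus $f$ takes both signs, and $\{f\ge0\}$ is an interval with endpoints $a<b$. If $a=0$, then $b<\infty$ and $\int f(\lambda)\{\varphi(w_0\lambda)-\varphi(w_0b)\}d\omega<0$, contrary to (3.1). The case $b=\infty$ is excluded in the same way.

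Let $\ell$ be the affine function that agrees with $\varphi(w_0\lambda)$ at $a$ and $b$. Its slope is positive. By concavity, $f(\lambda)\{\varphi(w_0\lambda)-\ell(\lambda)\}\ge0$ for all $\lambda$. Integrating and using (3.1), we get $\int\lambda f\,d\omega\le0$. The differential equation in (2.2) now gives
$$
w_0D''(w_0)=w_0D''(w_0)+\frac p2D'(w_0)=\frac14\int\lambda f\,d\omega\le0.\qquad■
$$

**Lemma 3.2** *For $0<\sigma\le1$ and $0<v\le1$, the prior $g(\lambda)=g_\sigma(v\lambda)$ satisfies $Q_g(w)<0$ for all $w>0$.*

**Proof.** The transform $T$ maps $e^{-\lambda t}$ to $(1+2t)^{-p/2}e^{-\kappa w}$, where $\kappa=t/(1+2t)$. Put $A=1-\sigma$, $B=\sigma v^{-\nu}$ and $\gamma=2(1/v-1)\ge0$. Changing variables from $t$ to $\kappa$, we find $m=Tg=A^2+2ABs+B^2u$, where
$$
s(w)=\int_0^{1/2}\frac{\kappa^{\nu-1}}{\Gamma(\nu)}e^{-\kappa w}d\kappa,\qquad
u(w)=\int_0^{1/2}\frac{\kappa^{2\nu-1}}{\Gamma(2\nu)(1+\gamma\kappa)^\nu}e^{-\kappa w}d\kappa. \tag{3.2}
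$$
Integration by parts gives $\alpha:=\nu s+ws'=Ce^{-w/2}$ and
$$
\beta:=2\nu u+wu'=C'e^{-w/2}+\int_0^{1/2}\frac{\nu\gamma\kappa}{1+\gamma\kappa}\,\frac{\kappa^{2\nu-1}}{\Gamma(2\nu)(1+\gamma\kappa)^\nu}e^{-\kappa w}d\kappa. \tag{3.3}
$$
Hence $G=2\nu A(A+Bs)+2AB\alpha+B^2\beta$. Define the bilinear expression $[f_1,f_2]=f_1f_2'-2f_1'f_2$. By (2.5), we must prove that $[G,m]>0$.

We use the following consequence of Chebyshev's covariance inequality. If one measure has a nondecreasing density with respect to another, then the ratio of their Laplace transforms is nonincreasing. If the density is nonincreasing, the ratio is nondecreasing.

Write $r(f)=-f'/f$. By (3.2), $u/s$ is nonincreasing, so $0<r(s)\le r(u)\le1/2=r(\alpha)$. By (3.3), $\beta/u$ is nonincreasing, so $r(u)\le r(\beta)$. Also $r(m)\le r(u)$, because $r(m)$ is a weighted average of $0$, $r(s)$ and $r(u)$. Since $[f,m]=fm\{2r(f)-r(m)\}$, it follows that
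$$
[\alpha,m]>0,\qquad[\beta,m]>0. \tag{3.4}
$$

Next, $s^2$ is the Laplace transform of a convolution on $[0,1]$ whose density on $[0,1/2]$ is $\kappa^{2\nu-1}/\Gamma(2\nu)$. With respect to this convolution, the measure defining $u$ has density $(1+\gamma\kappa)^{-\nu}1_{\{\kappa\le1/2\}}$. This density is nonincreasing and at most one. Hence both $u/s^2$ and $u-s^2$ are nondecreasing. Since $m=(A+Bs)^2+B^2(u-s^2)$ and $[f,f^2]=0$ for every $f$,
$$
[A+Bs,m]=AB^2(u-s^2)'+B^3s^3(u/s^2)'\ge0. \tag{3.5}
$$
As $B>0$, inequalities (3.4) and (3.5) give $[G,m]>0$. ■

**Proof of Theorem 3.1.** A constant prior gives $\hat\theta_h=X$, so let $h$ be nonconstant. Dividing $X$ by $\sqrt v$ reduces the problem to unit variance with the prior $\tilde h(\lambda)=h(v\lambda)$. Put $\tilde g_\sigma(\lambda)=g_\sigma(v\lambda)$ and fix $w_0>0$.

By (2.4) and the first two requirements of (L),
$$
0=\psi_{\tilde g_0}(w_0)<\psi_{\tilde h}(w_0)\le\psi_{\tilde g_1}(w_0).
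$$
By continuity, some $\sigma\in(0,1]$ satisfies $\psi_{\tilde g_\sigma}(w_0)=\psi_{\tilde h}(w_0)$. The ratio $\tilde h/\tilde g_\sigma$ is unimodal. Lemmas 3.1 and 3.2 give $Q_{\tilde h}(w_0)\le Q_{\tilde g_\sigma}(w_0)<0$. ■

George, Liang and Xu (2006, Theorem 1) proved that a Bayes predictive density is minimax under Kullback–Leibler loss if the marginal is finite and has a superharmonic square root at every variance up to that of the observation. This gives the following consequence.

**Corollary 3.1** *Let $X\sim\mathcal N_p(\theta,v_xI_p)$ and $Y\sim\mathcal N_p(\theta,v_yI_p)$ be independent, with known variances and $v_x\le1$. Under* (L)*, the Bayes predictive density of $Y$ given $X$ is minimax for Kullback–Leibler loss.*

Condition (L) is clearly preserved by positive multiples and by pointwise minima. The next result identifies three classes that it contains. Class (ii) is that of Proposition 3.1 of Kubokawa (2006), without the boundary conditions. Class (iii) is an analogue for priors of the condition of Baranchik (1970).

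**Proposition 3.1** *Each of the following implies* (L)*.*

(i) *$h(\|\theta\|^2)$ is superharmonic.*

(ii) *$h$ is nonincreasing and twice continuously differentiable, and $k_h$ is nondecreasing with $k_h\le p-2$.*

(iii) *$h(\lambda)=h(1)\exp\{-\int_1^\lambda c(t)\,dt/t\}$, where $c$ is nonnegative and nondecreasing, and*
$$
\lambda\{p-2-c(\lambda)\}\ge c(\lambda)\{2c(\lambda)-p+4\}\qquad\text{whenever }c(\lambda)>\nu. \tag{3.6}
$$

**Proof.** (i) The function $h$ is positive and concave in $y=\lambda^{-\nu}\in(0,\infty)$. Hence $h$ is nonincreasing and $\lambda^\nu h$ is nondecreasing in $\lambda$. By (2.7), $\lambda^\nu U$ is decreasing in $\lambda$ and $g_\sigma$ is convex in $y$. So $h/U$ is nondecreasing. Moreover $h-ag_\sigma$ is concave in $y$ for every $a>0$, which gives unimodality.

(ii) By (2.7),
$$
k_{g_\sigma}=\nu+\nu\{\sigma^2U-(1-\sigma)^2\}/g_\sigma.
$$
This is nonincreasing, because $U/g_\sigma$ and $g_\sigma$ are nonincreasing. The function $\Omega=\lambda^{\nu+1}e^{-\lambda/2}(h'g_\sigma-hg_\sigma')$ satisfies
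$$
2\Omega'=\lambda^\nu e^{-\lambda/2}hg_\sigma(k_h-k_{g_\sigma}).
$$
Thus $\Omega$ is first nonincreasing and then nondecreasing, either stage being possibly absent. Its limit at infinity is zero, since $h$ is bounded and $h'$ is integrable there. Hence $\Omega$ cannot become positive after being negative, and $h/g_\sigma$ is unimodal. For $\sigma=1$ we have $k_h\le2\nu=k_U$. Then $\Omega$ is nonincreasing and hence nonnegative, so $h/U$ is nondecreasing.

(iii) Let $E$ denote expectation under the density in $t$ proportional to the integrand of (2.6). Then $c_V=\lambda Et$. The integrand of (1.2) has the additional increasing factor $1+2t$, so $c_V<c_U$. Integration by parts and Jensen's inequality give
$$
c_V=2\nu-(\nu+1)E\frac{2t}{1+2t}\ge p-2-\frac{p\,c_V}{\lambda+2c_V}.
$$
Inequality (3.6) says that $c+pc/(\lambda+2c)\le p-2$, and the left side increases with $c$. Therefore $c\le\max(\nu,c_V)<c_U$, which proves the first two requirements of (L).

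Let $0<\sigma<1$. Differentiating the identity $(c_\sigma-\nu)g_\sigma=\sigma^2V-\nu(1-\sigma)^2$ in $\lambda$, we obtain
$$
\lambda c_\sigma'g_\sigma=c_\sigma(c_\sigma-\nu)g_\sigma-\sigma^2c_VV=\sigma^2V(c_\sigma-c_V)-\nu(1-\sigma)^2c_\sigma.
$$
So $c_\sigma'<0$ wherever $c_\sigma\le\max(\nu,c_V)$.

If $h/g_\sigma$ were not unimodal, there would be $\lambda_1<\lambda_2$ with $c(\lambda_1)>c_\sigma(\lambda_1)$ and $c(\lambda_2)<c_\sigma(\lambda_2)$. Let $\lambda_0$ be the supremum of the points of $[\lambda_1,\lambda_2]$ at which $c\ge c_\sigma$. Since $c$ is nondecreasing, $c(\lambda_0)\ge c_\sigma(\lambda_0)$. Hence $\lambda_0<\lambda_2$ and $c_\sigma'(\lambda_0)<0$. But then $c>c_\sigma$ immediately to the right of $\lambda_0$, a contradiction. ■

**Example 3.1 (Power prior with a flat center)** Let $h(\lambda)=\min\{1,(b/\lambda)^a\}$ with $\nu<a<p-2$. By (iii), $\hat\theta_h$ is minimax if
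$$
b\ge\frac{a(2a-p+4)}{p-2-a}.
$$
This prior is not differentiable, not superharmonic and not a scale mixture of normals. It is proper when $a>p/2$, which is possible for every $p\ge5$. ■

**Example 3.2 (Multivariate $t$ prior)** Let $h(\lambda)=(b+\lambda)^{-a}$ with $b>0$ and $\nu<a\le p-2$. Part (ii) gives the known range $b\ge2a-p+2$. To apply (iii), put $\delta=p-2-a$ and $x=p-2-c_h(\lambda)>0$. Since $\lambda=bc_h/(a-c_h)$, inequality (3.6) becomes $b\ge p+2\delta-2x-p\delta/x$. The right side is at most $(\sqrt p-\sqrt{2\delta})^2$. Hence $\hat\theta_h$ is minimax if
$$
\sqrt b+\sqrt{2(p-2-a)}\ge\sqrt p. \tag{3.7}
$$

For $p=100$ and $a=80$, this gives $b\ge16$, whereas the ranges in Example 3.1 of Kubokawa (2006) require $b>55.8$. The gap does not come from his choice of decomposition. Since $h$ and $k_2h$ vanish at infinity, $\sup k_2\le\sup(k_2h)'/h'$. So (1.1) forces $2\sup k_h-k_h(\infty)\le p-2=98$. At $b=16$, however,
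$$
2\sup k_h-k_h(\infty)=a+\frac{a(2a-p+2-b)^2}{4(a+1)b}>112.
$$

The condition of Fourdrinier, Strawderman and Wells (1998) also fails there. For the mixing density $\pi(y)$ of the prior variance, it asks that $l=-(1+y)\pi'/\pi$ equal $l_1+l_2$, with $l_1\le A$ nondecreasing, $0<l_2\le B$ and $A+2B\le\nu$. This forces $2\sup l-l(\infty)\le\nu$. Here $l=(1+1/y)\{a-\nu-b/(2y)\}$, and the last inequality requires $b>22$. ■

## 4 Optimality of the local condition

Let $h$ be a continuously differentiable prior. Call $\lambda_0$ *regular* if $0\le c_h(\lambda_0)\le c_U(\lambda_0)$. At a regular point, exactly one multiple of a reference prior has the same value and derivative as $h$. It is a multiple of $g_{\tau_h(\lambda_0)}$, and we call it the *tangent prior* at $\lambda_0$.

Let $I=(a,b)$, $0\le a<b\le\infty$, be an interval whose endpoints in $(0,\infty)$ are regular. The *localization* $h_I$ equals $h$ on $I$, the tangent prior at $a$ on $(0,a]$, and the tangent prior at $b$ on $[b,\infty)$. It is again a continuously differentiable prior.

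**Theorem 4.1** *Let $p\ge3$. A continuously differentiable prior $h$ satisfies* (L) *if and only if $\hat\theta_{h_I}$ is minimax for every localization $h_I$.*

We need three lemmas. The first shows that the minimaxity of a reference prior is destroyed by any added mass of bounded support, however small. Its last step reads the sign of the risk difference at distant $\theta$ from the outermost sign of $Q_h$. Maruyama and Takemura (2023) use a similar step for debiased shrinkage estimators.

**Lemma 4.1** *Let $h=g_\sigma+f$ be a prior, where $0\le\sigma\le1$, $f\ge0$, $f\not\equiv0$, and $f=0$ on $[b,\infty)$ for some $b<\infty$. Then $R(\theta,\hat\theta_h)>p$ for all large $\|\theta\|$.*

**Proof.** The function $D=e^{w/2}Tf$ is positive and nondecreasing. By (2.2),
$$
0\le wD'/D\le\varphi(bw)=O(\sqrt w),\qquad 0\le wD''/D\le b/4.
$$
Hence $(Tf)'\sim-Tf/2$ and $(Tf)''\sim Tf/4$ as $w\to\infty$. In particular $Tf$ decays exponentially, while $Tf\ge Ce^{-w/2}$.

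Put $P=(1-\sigma+\sigma w^{-\nu})^2$. By (3.2) with $\gamma=0$,
$$
P-Tg_\sigma=\int_{1/2}^\infty\left\{2\sigma(1-\sigma)\frac{\kappa^{\nu-1}}{\Gamma(\nu)}+\sigma^2\frac{\kappa^{2\nu-1}}{\Gamma(2\nu)}\right\}e^{-\kappa w}d\kappa.
$$
This function and its first two derivatives are $O(e^{-w/2}/w)=o(Tf)$. So $m=Th=P+q$, where $q\sim Tf$, $q'\sim-Tf/2$ and $q''\sim Tf/4$.

Write $N(m)=m(pm'+2wm'')-w(m')^2$. We have $N(P)=0$, and $wP'/P$ and $w^2P''/P$ are bounded. Therefore
$$
N(m)=P(pq'+2wq'')+q(pP'+2wP'')-2wP'q'+N(q)\sim\tfrac12wP\,Tf.
$$
By (2.5), $Q_h>0$ on some half-line $[w_1,\infty)$, and $Q_h$ is continuous on $[0,\infty)$. The law of $W$ is $e^{-\lambda/2}K(w\lambda)d\rho(w)$. Keeping only the ranges $[0,w_1]$ and $[2w_1,3w_1]$, we get
$$
e^{\lambda/2}\{R(\theta,\hat\theta_h)-p\}\ge-CK(w_1\lambda)+C'K(2w_1\lambda).
$$
This is positive for large $\lambda$ by (2.3). ■

**Lemma 4.2** *If $\psi_h(w)>2(p-2)$ for all large $w$, then $\hat\theta_h$ is not minimax.*

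**Proof.** We compare Bayes risks under finite priors approximating an improper one, in the manner of Blyth (1951). Suppose that $\hat\theta_h$ is minimax and that $\eta=\psi_h-4\nu$ is positive on $[w_1,\infty)$, where $w_1\ge1$.

For $0<\varepsilon<1/4$, define $U_\varepsilon$ by inserting the factor $(1-\varepsilon/\kappa)^{2\nu-1}1_{\{\kappa>\varepsilon\}}$, with $\kappa=t/(1+2t)$, into (1.2). Then $U_\varepsilon$ decays exponentially and increases to $U$ as $\varepsilon\downarrow0$. Moreover,
$$
TU_\varepsilon(w)=\int_\varepsilon^{1/2}\frac{(\kappa-\varepsilon)^{2\nu-1}}{\Gamma(2\nu)}e^{-\kappa w}d\kappa
=\frac{e^{-\varepsilon w}}{w^{2\nu}}\int_0^{(1/2-\varepsilon)w}\frac{y^{2\nu-1}e^{-y}}{\Gamma(2\nu)}dy.
$$
For $b>0$, consider the finite measure with density $f=U_\varepsilon1_{(b,\infty)}$. Put $n=Tf$ and $\psi_f=-2wn'/n$. The last display and (2.4) give
$$
n\le e^{-\varepsilon w}w^{-2\nu},\qquad\psi_f\le\psi_{U_\varepsilon}\le4\nu+2\varepsilon w. \tag{4.1}
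$$

Under $f$, the Bayes risk of $\{1-\psi(W)/W\}X$ exceeds the minimum by a constant multiple of $\int(\psi-\psi_f)^2nw^{\nu-1}dw$. The constant function $\psi=4\nu$ gives risk identically equal to $p$. Minimaxity of $\hat\theta_h$ therefore implies
$$
\int_0^\infty\eta\,(\eta+8\nu-2\psi_f)\,n\,w^{\nu-1}dw\le0. \tag{4.2}
$$

On $[w_1,\infty)$, (4.1) gives $\eta(\eta+8\nu-2\psi_f)\ge\eta^2/2-8\varepsilon^2w^2$. Since $\nu\ge1/2$, the second term contributes at most $8\varepsilon^2\int_1^\infty w^{1/2}e^{-\varepsilon w}dw=O(\varepsilon^{1/2})$ in absolute value. The first term, restricted to $[3w_1,4w_1]$, contributes at least $C'\int fK(3w_1\lambda)d\rho$.

On $[0,w_1]$, $\eta$ is bounded. The inequality $zK'(z)\le K(2z)$ gives there
$$
n(1+|\psi_f|)=n+2w|n'|\le C\int fK(2w_1\lambda)d\rho.
$$
None of these constants depends on $\varepsilon$ or $b$. Letting $\varepsilon\downarrow0$ in (4.2), we obtain
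$$
\int_b^\infty U(\lambda)K(3w_1\lambda)d\rho\le C\int_b^\infty U(\lambda)K(2w_1\lambda)d\rho
$$
for every $b$. This contradicts (2.3) when $b$ is large. ■

**Lemma 4.3** *If $h/U$ is nonincreasing and nonconstant, then $\hat\theta_h$ is not minimax.*

**Proof.** Put $\zeta=h/U$, $m=Th$ and $u=TU$. By (2.4) with $g=U$,
$$
G=\frac mu(2\nu u+wu')+u\,\mathrm{Cov}_w\{\zeta(\lambda),\varphi(w\lambda)\}.
$$
The first term is $O(e^{-w/2})$, by (3.3) with $\gamma=0$ and because $m/u$ is nonincreasing.

Choose $a_1<a_2$ with $\zeta(a_1)>\zeta(a_2)$. Writing the covariance in terms of two independent copies of $\lambda$, we see that the second term is at most
$$
-\{\zeta(a_1)-\zeta(a_2)\}\{\varphi(wa_2)-\varphi(wa_1)\}\;uP_w(\lambda<a_1)\;P_w(\lambda>a_2).
$$
Here $uP_w(\lambda<a_1)\ge Ce^{-w/2}$, the probability $P_w(\lambda>a_2)$ is positive and nondecreasing in $w$, and $\varphi(wa_2)-\varphi(wa_1)\to\infty$. Hence $G<0$ for large $w$. Since $\psi_h-4\nu=-2G/m$, Lemma 4.2 applies. ■

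**Proof of Theorem 4.1.** If $h$ satisfies (L), every localization has a nondecreasing index. Proposition 2.1 and Theorem 3.1 then give minimaxity. If (L) fails, Proposition 2.1 leaves three cases.

First, suppose that $c_h<0$ somewhere, and let $I$ be a component of $\{c_h<0\}$. The tangent priors at its endpoints are constants, so $h_I$ is nondecreasing and nonconstant. By (2.4), $\psi_{h_I}<0$. The risk at $\theta=0$ then exceeds $E\|X\|^2=p$.

Second, suppose that $c_h>c_U$ somewhere, and let $I$ be a component of $\{c_h>c_U\}$. The tangent priors at its endpoints are multiples of $U$. So $h_I/U$ is nonincreasing and nonconstant, and Lemma 4.3 applies.

Third, suppose that all points are regular and the continuous function $\tau_h$ is not nondecreasing. There are then $0<a<b<\infty$ with $\tau_h>\sigma:=\tau_h(b)$ on $[a,b)$. For $I=(a,b)$, the index of $h_I$ exceeds $\sigma$ on $(0,b)$ and equals $\sigma$ on $[b,\infty)$. Thus $h_I/g_\sigma$ decreases strictly on $(0,b)$ and is constant afterwards. Lemma 4.1 applies to a multiple of $h_I$. ■

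By a *pointwise second-order condition* we mean an arbitrary set $\mathcal J\subset\mathbb R^4$. It *admits* a continuously differentiable prior $h$ if, for all but finitely many $\lambda$, $h''(\lambda)$ exists and $(\lambda,h(\lambda),h'(\lambda),h''(\lambda))\in\mathcal J$. It is *sufficient* if every prior that it admits gives a minimax estimator.

**Corollary 4.1** *Condition* (1.4) *is sufficient and admits all positive multiples of the reference priors. Any pointwise second-order condition with these two properties admits only priors that* (1.4) *admits.*

**Proof.** The first statement follows from Proposition 2.1 and Theorem 3.1. If $\mathcal J$ has the two properties and admits $h$, then it admits every localization of $h$. By Theorem 4.1, $h$ satisfies (L). By Proposition 2.1, it is admitted by (1.4). ■

**Remark 4.1** The finitely many exceptional points are not the source of this rigidity. Let $\tilde F\ge F$ be continuous on $\{0\le c\le c_U(\lambda)\}$ and not identical to $F$. Then $\tilde F>F$ near some point $(\lambda_0,c_\sigma(\lambda_0))$ with $0<\sigma<1$. Let $h$ have index $\sigma+\delta\chi(\lambda)$, where $\chi$ decreases smoothly from $1$ to $0$ in a small neighborhood of $\lambda_0$. For small $\delta>0$, (2.10) shows that $h$ satisfies (1.4) with $\tilde F$ in place of $F$. This prior is infinitely differentiable on $(0,\infty)$, and its estimator is not minimax by Lemma 4.1.

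**Example 4.1 (Two priors with the critical tail)** For the two smooth priors below, Gaussian integration by parts gives $wm'=-T(k_hh)$, which is (3.12) of Kubokawa (2006). Thus $G=T\{(p-2-k_h)h\}$. If $(p-2-k_h)h$ is bounded and asymptotic to $-C\lambda^{-d}$, then $G\sim-Cw^{-d}$, and Lemma 4.2 rules out minimaxity.

First let $h=(b+\lambda)^{-(p-2)}$ with $0<b<p-2$. Then $p-2-k_h\sim-(p-2)(p-2-b)/\lambda$. So $\hat\theta_h$ is not minimax, although $\sqrt{h(\|\theta\|^2)}$ is superharmonic.

Next let $h=\alpha^{-1}\arctan(\alpha/\lambda)$ with $\alpha>0$. Kubokawa (2006, Example 5.1) proved minimaxity for $p\ge4$ and left the case $p=3$ open. For $p=3$,
$$
(1-k_h)h=h+\frac{3-\lambda}{\alpha^2+\lambda^2}-\frac{4\lambda^2}{(\alpha^2+\lambda^2)^2}=-\lambda^{-2}+O(\lambda^{-3}).
$$
Hence the estimator is not minimax for any $\alpha>0$. ■

## 5 Extension of the decomposition condition

We now replace the three separate bounds in (1.1) by one inequality between pairs of moments. Let $E_j$ denote expectation for $\lambda\sim\chi^2_{p+2j}$, and put
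$$
\mu_j=E_jh,\qquad z_0=0,\qquad z_j=j\left(\frac{\mu_{j-1}}{\mu_j}-1\right)\quad(j\ge1).
$$
If $J$ is a Poisson variable with mean $w/2$, then (2.1) gives $m=E\mu_J$ and $wm'=-E(z_J\mu_J)$.

**Theorem 5.1** *Let $p\ge3$. Suppose that $0\le z_j\le p-2$ for all $j$, and that*
$$
2(z_i\mu_i-z_j\mu_j)\le(p-2+z_j)(\mu_i-\mu_j)\qquad\text{for all }0\le i<j. \tag{5.1}
$$
*Then $Q_h\le0$ and $\hat\theta_h$ is minimax.*

**Proof.** Put $y_j=(2\nu-z_j)\mu_j\ge0$, so that $G=Ey_J$. Both sequences $\mu_j$ and $y_j$ are bounded. Inequality (5.1) is equivalent to
$$
y_j(\mu_i+\mu_j)\le2y_i\mu_j. \tag{5.2}
$$

Fix $w>0$ and an integer $n\ge0$. Let $(\mu^-,y^-)$ and $(\mu^+,y^+)$ be the conditional means of $(\mu_J,y_J)$ given $J\le n$ and given $J>n$, respectively. Averaging (5.2) over $i\le n$ gives $y_j\le2y^-\mu_j/(\mu^-+\mu_j)$ for $j>n$. The right side is concave in $\mu_j$, so Jensen's inequality yields
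$$
y^+(\mu^-+\mu^+)\le2y^-\mu^+.
$$
Since $4\mu^-\mu^+\le(\mu^-+\mu^+)^2$, we also have $2y^+\mu^-\le y^-(\mu^-+\mu^+)$.

These two inequalities say that the linear form
$$
\Lambda_n(\mu,y)=2(y^--y^+)\mu-(\mu^--\mu^+)y
$$
is nonnegative at $(\mu^+,y^+)$ and at $(\mu^-,y^-)$. It is therefore nonnegative at their convex combination $(m,G)$.

Finally, $wm'=\mathrm{Cov}(J,\mu_J)$, $wG'=\mathrm{Cov}(J,y_J)$ and $J=\sum_{n\ge0}1_{\{J>n\}}$. Hence
$$
w(2G'm-Gm')=-\sum_{n\ge0}P(J\le n)P(J>n)\Lambda_n(m,G)\le0,
$$
and (2.5) completes the proof. ■

**Proposition 5.1** *Every prior satisfying the hypotheses of Theorem 3.2 of Kubokawa (2006), in either of its forms* (3.21) *and* (3.22)*, satisfies those of Theorem 5.1.*

**Proof.** Put
$$
\alpha_j=\frac{E_j(k_1h)}{\mu_j},\qquad\beta_j=\frac{E_j(k_2h)}{\mu_j},\qquad\beta_*=\inf_{j\ge0}\beta_j,\qquad M=\sup_{j\ge1}\frac{E_j(k_2h)'}{E_jh'}.
$$
We have $(p+2-\lambda)h''+2\lambda h'''-(k_1h)'=h'+(k_2h)'$. Hence his condition (3.22) is (1.1), and both it and the weaker condition (3.21) imply
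$$
k_0+2M-\beta_*\le p-2. \tag{5.3}
$$
The limit that defines $k_0$ in his (3.20) equals $\sup k_1$, so $\alpha_j\le k_0$. The sequence $\alpha_j$ is nondecreasing by the monotone likelihood ratio property.

His boundary conditions give $z_j=E_j(k_hh)/\mu_j=\alpha_j+\beta_j$; see his (3.5) and (3.9). They also justify the integration by parts $E_jf-E_{j-1}f=2E_jf'$ for $f=h$ and $f=k_2h$. Thus $\mu_j$ decreases, $z_j\ge0$, and summation over consecutive indices gives
$$
\beta_i\mu_i-\beta_j\mu_j\le M(\mu_i-\mu_j)\qquad(i<j). \tag{5.4}
$$
Consequently $z_i\mu_i-z_j\mu_j\le(\alpha_j+M)(\mu_i-\mu_j)$. By (5.3),
$$
2\alpha_j+2M\le\alpha_j+k_0+2M\le z_j+p-2.
$$
This proves (5.1), and hence (5.2).

It remains to show that $z_i\le p-2$. Suppose that $z_i>p-2$ for some $i$. By (5.2), $z_j>p-2$ for all $j>i$, so $\mu_j\to0$. Since $\sum_j(\mu_{j-1}-\mu_j)<\infty$, the quantity $z_j\mu_j=j(\mu_{j-1}-\mu_j)$ tends to zero along a subsequence. So does $\beta_j\mu_j$, because $\alpha_j$ is bounded. Then (5.4) gives $\beta_*\le\beta_i\le M$. It follows that
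$$
z_i\le k_0+M\le k_0+2M-\beta_*\le p-2,
$$
a contradiction. ■

## 6 Admissibility under the local condition

We use the following theorem of Brown (1971) for spherical priors. The estimator $\hat\theta_h$ is inadmissible if $\int_1^\infty\{w^{p/2}m(w)\}^{-1}dw<\infty$. It is admissible if this integral diverges and both $m$ and $\|\hat\theta_h(x)-x\|$ are bounded. Under (L), this test can be applied directly to the prior.

**Theorem 6.1** *Let $p\ge3$ and let $h$ satisfy* (L)*. The minimax estimator $\hat\theta_h$ is admissible if and only if*
$$
\int_1^\infty\frac{d\lambda}{\lambda^{p/2}h(\lambda)}=\infty.
$$

**Proof.** By (2.4), $m$ is nonincreasing and hence bounded, and $0\le\psi_h\le\psi_U$. By (3.2) and (3.3), $\psi_U\le\min(w,4\nu)$. So $\|\hat\theta_h(x)-x\|=\psi_h/\sqrt w$ is bounded.

It remains to show that $m/h$ is bounded above and away from zero on $[1,\infty)$. By (L) and (2.7), $h$ is nonincreasing and $\lambda^{2\nu}h$ is nondecreasing. For $w\ge1$, this gives
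$$
m(w)\ge P(\|Z\|\le1)\,h(4w)\ge C'h(w).
$$
Splitting the marginal integral at $\|\theta\|=\|x\|/2$, we also get
$$
m(w)\le h(w/4)+Ce^{-w/8}\int_0^{w/4}\lambda^\nu h(\lambda)d\lambda\le Ch(w),
$$
because the integral is $O(w^{p/2})$ and $h(w)\ge h(1)w^{-2\nu}$. ■

In particular, the minimax estimators of Examples 3.1 and 3.2 are admissible.

## References

Baranchik, A.J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.*, **41**, 642–645.

Beckenbach, E.F. (1937). Generalized convex functions. *Bull. Amer. Math. Soc.*, **43**, 363–371.

Bhagwat, P., Strawderman, W.E. and George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**, 22–42.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

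Brown, L.D., Johnstone, I.M. and MacGibbon, K.B. (1981). Variation diminishing transformations: a direct approach to total positivity and its statistical applications. *J. Amer. Statist. Assoc.*, **76**, 824–832.

Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, **4**, 11–21.

Faith, R.E. (1978). Minimax Bayes estimators of a multivariate normal mean. *J. Multivariate Anal.*, **8**, 372–379.

Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.*, **26**, 660–671.

Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.*, **34**, 78–91.

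Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press, Stanford.

Kubokawa, T. (2006). Characterization of priors in the Stein problem. Discussion Paper CIRJE-F-409, University of Tokyo, revised June 2006. Published in *J. Japan Statist. Soc.*, **37** (2007), 207–237. Statement and equation numbers refer to the discussion paper.

Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.*, **64**, 196–205.

Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

Maruyama, Y. and Takemura, A. (2023). Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 197–206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

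Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.*, **42**, 385–388.

Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge.
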